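\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calT}{\mathcal T}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\DeclareMathOperator{\mem}{mem}
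\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Datko's theorem in mean and the memory of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E15, 37H30, 60G10, 60G22, 60E15}
\keywords{Datko's theorem, stability in mean, polynomial stability, relative entropy, logarithmic Sobolev inequality, group delay, fractional Brownian motion}

\begin{abstract}
We study Datko's theorem for the mean $\E\|\Phi(t,s)\|$ of a linear cocycle driven by a correlated noise, assuming an exponential (or polynomial) bound on one higher moment. We attach to the noise a number, its memory, defined by an entropy inequality, and prove that Datko's theorem holds with an explicit decay rate whenever the memory is finite. For a stationary process that is continuous in probability this is sharp: the rate is valid for all cocycles driven by independent copies of the process if and only if the entropy inequality holds. We show that the memory of a reversible Markov process is its logarithmic Sobolev constant, and that the memory of a stationary Gaussian noise is twice the supremum of the group delay of its outer spectral factor. For cocycles driven by the increments of fractional Brownian motion, the polynomial Datko theorem holds for every Hurst index $H$, while the exponential one holds if and only if $H\le 1/2$.
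\end{abstract}

\maketitle

\section{Introduction}

Datko's theorem \cite{Datko70,Datko72} says that an exponentially bounded evolution family is exponentially stable as soon as its orbits are integrable, uniformly in the initial time. Rolewicz \cite{Rolewicz} and van Neerven \cite{Neerven} showed that integrability can be replaced by much weaker conditions, expressed through nonlinear functionals or Banach function spaces. The theorem is also quantitative: if the orbits of unit vectors under a semigroup have integrals at most $K$, then its growth bound is at most $-1/K$ (see \cite{NeervenBook}). A version for polynomial stability, with $dt/t$ in place of $dt$, is due to Hai \cite{Hai16}, and general growth rates are treated in \cite{GLL}.

For a random cocycle $\Phi$ one would like to know whether
\begin{equation}\label{datko}
\sup_{s\ge0}\int_s^\infty\E\|\Phi(t,s)\|\,dt\le K
\end{equation}
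forces $\E\|\Phi(t,s)\|$ to decay exponentially, and whether the polynomial analogue is true. Results of this kind are known when the system can be restarted, as for It\^o equations and finite Markov switching \cite{Ichikawa,FLJC,Briat}. For general noises, Hosoe and Hagiwara \cite{HH} work with moments conditioned on the past, and Dragi\v{c}evi\'c \cite{Drag18} deduces from Datko-type conditions that the Lyapunov exponents are negative. The question for polynomial stability in mean was raised by Hai \cite{Hai19}, whose paper is our starting point. As in \cite{Drag16}, the inequalities in \cite{Hai19} are required for all integrable random initial data. Such data may depend on the future of the noise, and stability in that sense is an almost sure bound on $\|\Phi(t,s)\|$ (Remark \ref{rem-notions}). It therefore does not address the mean in \eqref{datko}.

That mean behaves differently, because it need not be submultiplicative. Let $\xi$ be a centered stationary Gaussian process with covariance $2(1+|t|)^{-2}$. For the scalar equation $x'=(\xi_t-2)x$ one finds
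\begin{equation}\label{first-example}
\E|\Phi(t,s)|=(1+t-s)^{-2}.
\end{equation}
All moments are exponentially bounded and \eqref{datko} holds, but the decay is only polynomial. So the problem is to find the property of the noise on which Datko's theorem depends.

We solve this problem for the quantitative form of the theorem. Let $h_Q(s,t)$ be the relative entropy of a probability measure $Q$ on the $\sigma$-algebra generated by the noise during $[s,t]$. We define the \emph{memory} of the noise as the least $\tau\ge 0$ such that
$$
\int_a^b\big(h_Q(a,t)+h_Q(t,b)\big)\,dt\le(b-a+\tau)\,h_Q(a,b)
$$
for all $Q$ and all $a<b$. If the memory is at most $\tau$ and $\|\Phi(t,s)\|\le Me^{\omega(t-s)}$, then \eqref{datko} implies
\begin{equation}\label{intro-rate}
\E\|\Phi(t,s)\|\le Ne^{-\nu(t-s)},\qquad \nu=\frac{e^{-\tau\omega}}{K+2\tau}.
\end{equation}
An exponential bound on the $q$-th moment, $q>1$, is enough if $\tau$ is multiplied by $q/(q-1)$ (Theorem \ref{thm-datko}). Conversely, let $\xi$ be any stationary process that is continuous in probability. If \eqref{intro-rate} holds, even up to a constant factor in $\nu$, for the matrix cocycles driven by independent copies of $\xi$, then the memory of $\xi$ is at most $\tau$ (Theorem \ref{thm-char}). Polynomial stability is governed in the same way by the memory in logarithmic time (Theorem \ref{thm-poly}).

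We then compute the memory for the two main classes of noises. For a reversible Markov process it equals the logarithmic Sobolev constant (Theorem \ref{thm-markov}). Thus the quantitative Datko theorem for independent copies of the process is equivalent to Gross's inequality. For a stationary Gaussian noise the memory equals twice the supremum of the group delay of the minimum-phase filter that produces it from white noise, and it is infinite if there is no such filter (Theorem \ref{thm-gauss}). No regularity of the spectral measure is assumed. In particular, the increments of fractional Brownian motion with $H\le1/2$ have memory zero, and Datko's theorem holds for them with the deterministic rate $1/K$. For $H>1/2$ the exponential theorem is false, but the polynomial theorem is true (Theorem \ref{thm-fbm}).

Several ideas come from elsewhere. The definition of memory is modeled on Shearer's inequality \cite{CGFS}. Recovering an entropy inequality from a statement about many independent copies goes back to Gozlan \cite{Gozlan}; see \cite{LY} for Markov processes. The upper bound in the Markov case uses the checkerboard argument of Guerra, Rosen and Simon \cite{GRS}. Klein, Landau and Shucker \cite{KLS} applied the Brascamp--Lieb inequality to stationary Gaussian processes, and the quadratic form \eqref{T-def} below is a time delay in the sense of Lax and Phillips \cite{LP}.

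\section*{Notations}

We fix a probability space $(\calM,\calB,\bP)$ with expectation $\E$, and write $\E_Q$ for expectation under another measure $Q$. The space $\X\neq\{0\}$ is a separable Banach space. For $q\in(1,\infty]$ we put $q'=q/(q-1)$, with $\infty'=1$. For a random operator $A$, the $L^q(\bP)$ norm of $\|A\|$ is denoted by $\|A\|_{q}$. The characteristic function and the Lebesgue measure of a set $E\subseteq\R$ are $\calX_E$ and $|E|$. The Fourier transform is $\hat\phi(\lambda)=\int e^{i\lambda t}\phi(t)\,dt$. A quantity attached to two times $s\le t$ is also regarded as a function of the interval $I=[s,t]$.

\section{Preliminaries}

\subsection{Cocycles driven by a noise}

\begin{defn}
A \emph{noise} is a family $\calN=(\calB_{s,t})_{0\le s\le t}$ of sub-$\sigma$-algebras of $\calB$ that contain the null sets and increase with the interval $[s,t]$. A \emph{cocycle driven by} $\calN$ is a family of random operators $\Phi(t,s)$ on $\X$, $t\ge s\ge0$, such that
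\begin{enumerate}
\item $\Phi(t,s)$ is strongly $\calB_{s,t}$-measurable;
\item $\Phi(t,t)$ is the identity, and $\Phi(t,s)=\Phi(t,r)\Phi(r,s)$ almost surely whenever $t\ge r\ge s$;
\item the \emph{mean} $m(t,s)=\E\|\Phi(t,s)\|$ is a Borel function.
\end{enumerate}
\end{defn}

A stochastic skew-evolution semiflow $(\Phi,\zeta)$ in the sense of \cite{Hai19} gives the family $\Phi(t,s,\zeta(s,0,\cdot))$, which satisfies (2). Condition (1) says that the evolution over an interval uses only the noise in that interval.

\begin{exa}
A process $\xi$ defines the noise $\calN_\xi$ for which $\calB_{s,t}$ is generated by the $\xi_r$, $s\le r\le t$. It drives the equations $x'=A(t,\xi_t)x$. We write $\calN_\xi^\infty$ for the noise generated by countably many independent copies of $\xi$. For equations $dx=Ax\,dt+A_1x\,dB$, the appropriate $\calB_{s,t}$ is generated by the increments of $B$ in $[s,t]$.
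\end{exa}

\begin{defn}
A cocycle is \emph{exponentially bounded} if there are $q\in(1,\infty]$, $M\ge1$ and $\omega\ge0$ with
\begin{equation}\label{growth}
\|\Phi(t,s)\|_q\le Me^{\omega(t-s)},\qquad t\ge s\ge0.
\end{equation}
It is \emph{exponentially stable in mean}, with rate $\nu>0$, if $m(t,s)\le Ne^{-\nu(t-s)}$ for some $N$ and all $t\ge s\ge0$. It is \emph{polynomially bounded}, respectively \emph{polynomially stable in mean}, if the same bounds hold for $t\ge s\ge1$ with $\log(t/s)$ in place of $t-s$.
\end{defn}

\begin{rem}\label{rem-notions}
(a) The definitions in \cite{Hai19} ask for $\E\|\Phi(t,s)g\|\le c\,\E\|g\|$ for all integrable random vectors $g$. Taking for $g$ a fixed vector times the characteristic function of an event, and using separability, we see that this means $\|\Phi(t,s)\|\le c$ almost surely. So the growth hypothesis of \cite{Hai19} corresponds to $q=\infty$.

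(b) If $\dim\X<\infty$, then $m(t,s)$ is comparable to $\sum_i\E\|\Phi(t,s)e_i\|$ for a basis $(e_i)$, and \eqref{datko} is the usual condition on orbits. In infinite dimension the operator norm must be kept inside the expectation. Indeed, let $\xi$ be stationary, with $\xi_0$ having no atoms, and choose maps $k_n$ such that $k_n(\xi_0)$ is uniform on $\Z/n\Z$. On $\ell^1(\Z/n\Z)$ let $V$ be the cyclic shift, let $A_n=\operatorname{diag}(-1/n,-1,\dots,-1)$, and put $\Phi_n(t,s)=V^{k_n(\xi_t)}e^{(t-s)A_n}V^{-k_n(\xi_s)}$. Then
$$
\E\|\Phi_n(t,s)x\|=\Big(\tfrac1n e^{-(t-s)/n}+\big(1-\tfrac1n\big)e^{-(t-s)}\Big)\|x\|.
$$
The $\ell^1$-sum $\Phi$ of the $\Phi_n$ consists of contractions and has $\int_s^\infty\E\|\Phi(t,s)x\|\,dt\le2\|x\|$, but its mean orbits have no common exponential rate.
\end{rem}

\subsection{The memory of a noise}

Let $Q\ll\bP$ be a probability measure and let $\calG\subseteq\calB$ be a $\sigma$-algebra. If $Z$ is the density of $Q$ on $\calG$, the relative entropy is $h_Q(\calG)=\E(Z\log Z)$. We write $h_Q(s,t)=h_Q(\calB_{s,t})$. We use the following standard facts (see \cite{DS}). First,
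\begin{equation}\label{variational}
h_Q(\calG)=\sup\{\E_QF-\log\E e^F:\ F\text{ bounded and $\calG$-measurable}\}.
\end{equation}
The entropy increases with $\calG$ and is continuous along increasing sequences of $\sigma$-algebras. If it is finite and $F\ge0$ is $\bP$-integrable and $\calG$-measurable, then $\log^+F\in L^1(Q)$ and
\begin{equation}\label{entropy-ineq}
\E_Q\log F\le h_Q(\calG)+\log\E F.
\end{equation}
Finally, let $\calG_1,\dots,\calG_n\subseteq\calG$ and $c_1,\dots,c_n>0$, and suppose that
\begin{equation}\label{holder}
\E\prod_iF_i^{c_i}\le\prod_i(\E F_i)^{c_i}
\end{equation}
for all bounded positive $\calG_i$-measurable $F_i$. Applying \eqref{variational} to $F=\sum c_i\log F_i$, as in \cite{CCE}, we get
\begin{equation}\label{holder-entropy}
\sum_ic_ih_Q(\calG_i)\le h_Q(\calG).
\end{equation}

\begin{defn}
The \emph{memory} $\mem(\calN)$ is the least $\tau\ge0$ such that
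\begin{equation}\label{cut}
\int_a^b\big(h(a,t)+h(t,b)\big)\,dt\le(b-a+\tau)\,h(a,b)
\end{equation}
holds with $h=h_Q$ for all $0\le a<b$ and all $Q$ with $h_Q(a,b)<\infty$. It is $\infty$ if there is no such $\tau$. The \emph{logarithmic memory} $\mem_{\log}(\calN)$ is the memory of the noise $(\calB_{e^s,e^t})_{0\le s\le t}$.
\end{defn}

\begin{lem}\label{lem-tensor}
\begin{enumerate}
\item If $\calB'_{s,t}\subseteq\calB_{s,t}$ for all $s\le t$, then $\mem(\calN')\le\mem(\calN)$.
\item If countably many independent noises have memory at most $\tau$, then so does the noise that they generate together.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Fix $a<b$. In testing \eqref{cut} for $\calN'$ we may assume that $dQ/d\bP$ is $\calB'_{a,b}$-measurable. The right side of \eqref{cut} is then the same for both noises, and the left side is no larger for $\calN'$.

(2) By induction and monotone convergence it is enough to treat two noises. Fix $a<b$. By independence we may assume that $(\calM,\calB_{a,b},\bP)$ is the product of two spaces $(\calM_j,\calB^j_{a,b},\bP_j)$. Write $dQ=dQ_1(x)\,dQ^x(x')$. Let $I\subseteq[a,b]$, and let $F$ be bounded and $\calB^1_I\otimes\calB^2_I$-measurable. Apply \eqref{variational} first to $F(x,\cdot)$ and then to $x\mapsto\log\int e^{F(x,\cdot)}d\bP_2$. Taking the supremum over $F$ gives
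$$
h_Q(I)\le h_{Q_1}(I)+\int h_{Q^x}(I)\,dQ_1(x).
$$
For $I=[a,b]$ this is an equality, by the chain rule. Hence \eqref{cut} for $Q_1$ and for the $Q^x$ implies \eqref{cut} for $Q$.
\end{proof}

\section{Stability in mean}

\subsection{Some initial properties}

The first lemma passes from one cut to sliding windows. A function of intervals that is monotone under inclusion is Lebesgue measurable in the pair of endpoints, so the function $G$ below is defined for almost every $\ell$. It is non-decreasing.

\begin{lem}\label{lem-windows}
Let $J$ be a compact interval. Let $h\ge0$ be a finite function of the closed subintervals of $J$, non-decreasing under inclusion, that satisfies \eqref{cut} for all $[a,b]\subseteq J$. Put $h(\emptyset)=0$ and
$$
G(\ell)=\int_\R h([s,s+\ell]\cap J)\,ds.
$$
Then $G(\ell)\le\frac12(2+\tau)^2h(J)$ for $\ell\le1$, and for every $y>0$
\begin{equation}\label{abel}
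\int_0^\infty y^2e^{-y\ell}G(\ell)\,d\ell\le\Big(1+\tau y+\frac{\tau^2y^2}2\Big)h(J).
\end{equation}
\end{lem}

\begin{proof}
The function $I\mapsto h(I\cap J)$ satisfies \eqref{cut} on every interval $[a,b]\subseteq\R$, because for $t\notin J$ the integrand equals $h([a,b]\cap J)$. Apply this on $[s,s+L]$ and integrate over $s$. With $F(L)=\int_0^LG$ we obtain
$$
2F(L)\le(L+\tau)F'(L)\quad\text{for almost every }L>0.
$$
So $F(L)/(L+\tau)^2$ is non-decreasing. Since $G(\ell)\le(\ell+|J|)h(J)$, its limit at infinity is at most $h(J)/2$. Thus $F(L)\le\frac12(L+\tau)^2h(J)$ for all $L$. It remains to note that $G(\ell)\le F(2)$ for $\ell\le1$, and that the left side of \eqref{abel} equals $\int_0^\infty y^3e^{-yL}F(L)\,dL$.
\end{proof}

When the memory is finite, exponential boundedness can be checked on short intervals.

\begin{lem}\label{lem-growth}
Let $\Phi$ be driven by a noise of memory at most $\tau<\infty$. Let $1<q<\infty$ and $c=\frac12(2+\tau)^2$. If $A=\sup_{|I|\le1}\|\Phi(I)\|_{cq}<\infty$, then $\|\Phi(J)\|_q\le A^{|J|+1}$ for every $J$.
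\end{lem}

\begin{proof}
Let $F=\min(\|\Phi(J)\|^q,n)$. We may assume $\E F>0$. Let $Q$ have density $F/\E F$. Cut $J$ into pieces $I$ by the grid $x+\ell\Z$, where $\ell\le1$. By the cocycle identity, and by \eqref{entropy-ineq} for $\|\Phi(I)\|^{cq}$,
$$
\log\E F+h_Q(J)=\E_Q\log F\le\sum_I\big(c^{-1}h_Q(I)+q\log A\big).
$$
By Lemma \ref{lem-windows}, the average of the right side over $x\in[0,\ell]$ is at most $\ell^{-1}h_Q(J)+(|J|/\ell+1)q\log A$. Let $\ell\uparrow1$ and then $n\to\infty$.
\end{proof}

The next lemma takes the place of the iteration in the deterministic proof.

\begin{lem}\label{lem-key}
Let $\Phi$ be driven by a noise of memory at most $\tau<\infty$ and satisfy \eqref{growth}. Put $\sigma=q'\tau$. Suppose that there are $y>0$ and constants $B,C$ with
\begin{equation}\label{key-hyp}
\int_0^Rye^{-y\ell}\log m(s+\ell,s)\,d\ell\le-B+C(1+R)e^{-yR},\qquad s,R\ge0.
\end{equation}
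Then $m(t,s)\le Ne^{-\nu(t-s)}$ for some $N$ and all $t\ge s\ge0$, where
$$
\nu=\frac{yB-\rho\omega}{1+\rho},\qquad\rho=\sigma y\Big(1+\frac{\tau y}2\Big).
$$
\end{lem}

\begin{proof}
Fix $J=[a,b]$ with $a<b$ and $m(J)>0$. Let $Q$ have density $Z=\|\Phi(J)\|/m(J)$. By Jensen's inequality under $Q$,
\begin{equation}\label{entropy-bound}
h_Q(J)=\E_Q\log Z\le q'\log\|Z\|_{L^q}\le q'\big(\log M+\omega|J|-\log m(J)\big).
\end{equation}
For every partition of $J$ into finitely many intervals $I$, the cocycle identity and \eqref{entropy-ineq} give
\begin{equation}\label{partition}
\log m(J)+h_Q(J)=\E_Q\log\|\Phi(J)\|\le\sum_Ih_Q(I)+\sum_I\log m(I).
\end{equation}
We average this numerical inequality over the partitions cut out by a Poisson process on $\R$ of intensity $y$.

The gaps $[s,s+\ell]$ of that process have intensity $y^2e^{-y\ell}\,ds\,d\ell$. By \eqref{abel}, the average of the first sum is at most $(1+\rho/q')h_Q(J)$.

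In the second sum all terms are bounded above. The last piece has average length at most $1/y$, so it contributes at most $\log M+\omega/y$. Every other piece starts at $a$ or at a Poisson point, and ends at the next Poisson point. These pieces contribute
$$
\Theta(a)+y\int_a^b\Theta(s)\,ds,\qquad\text{where }\ \Theta(s)=\int_0^{b-s}ye^{-y\ell}\log m(s+\ell,s)\,d\ell.
$$
By \eqref{key-hyp}, the average of the second sum is therefore at most $-yB|J|+C'$, with $C'$ independent of $J$. Now \eqref{partition} and \eqref{entropy-bound} yield
$$
\log m(J)\le\rho\big(\log M+\omega|J|-\log m(J)\big)-yB|J|+C',
$$
which is the assertion.
\end{proof}

The last lemma turns any violation of \eqref{cut} into a cocycle. From now on a \emph{stationary process} is a strictly stationary process $(\xi_t)_{t\in\R}$, continuous in probability, with values in a Polish space.

\begin{lem}\label{lem-counter}
Let $\xi$ be a stationary process with $\mem(\calN_\xi)>\tau\ge0$. There are $\Delta>\tau$, $L>0$ and $g_0>0$ with the following property. For every $\omega>0$ there is a cocycle on a finite-dimensional space, driven by $\calN_\xi^\infty$, such that $\|\Phi(t,s)\|\le e^{\omega(t-s)}$ for all $t\ge s$ and
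$$
|\log m(t,s)+\omega\Delta|\le g_0\quad\text{whenever }t-s>L.
$$
\end{lem}

\begin{proof}
By stationarity there are $L$ and $Q$ such that $g=h_Q$ is finite on $[0,L]$ and
\begin{equation}\label{violation}
\int_0^L\big(g([0,x])+g([x,L])\big)\,dx>(L+\tau)\,g([0,L]).
\end{equation}

{\bf Step 1: a finite alphabet.} Take finer and finer finite partitions of the state space that generate its Borel sets, and take the dyadic grids in $[0,L]$. By continuity in probability, the cells visited by $\xi$ at the grid points of a non-degenerate interval $I$ generate $\calB_I$ in the limit. By monotone convergence, \eqref{violation} therefore survives discretization.

So we have a grid $\Lambda=\{r_0<\dots<r_d\}\subseteq[0,L]$, a Borel map $\kappa$ from the state space to a finite set $\mathbb A$, and a probability $\mathsf q$ on $\mathbb A^\Lambda$ with the following properties. It is absolutely continuous with respect to the law $\mathsf p$ of $(\kappa(\xi_r))_{r\in\Lambda}$, and \eqref{violation} holds for $g_1(I)$, the relative entropy of the marginals $\mathsf q_I$ and $\mathsf p_I$ on $\mathbb A^{\Lambda\cap I}$. By continuity we may assume that $\mathsf q$ has rational weights.

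{\bf Step 2: from entropies to probabilities.} Let $N$ be a multiple of the denominators of $\mathsf q$. An $N\times(d+1)$ array with entries in $\mathbb A$ will be read as a word of length $d+1$ whose letters are the columns. Let $\calW$ be the set of words whose rows have empirical distribution $\mathsf q$. Let $X$ be a random word with independent rows of law $\mathsf p$. For any interval $I\subseteq\R$ put
$$
g(I)=-\log\bP\big(X\text{ agrees with some word of $\calW$ at all positions }k\text{ with }r_k\in I\big).
$$
This event occurs exactly when the rows of $X$, restricted to $\Lambda\cap I$, have empirical distribution $\mathsf q_I$. By the method of types \cite[Theorem 11.1.4]{CT}, $g(I)=Ng_1(I)+O(\log N)$. Fix $N$ so large that $g$ satisfies \eqref{violation}. Since $g$ is monotone, $g_0=g([0,L])$ is positive. Define $\Delta>\tau$ by writing the left side of \eqref{violation} as $(L+\Delta)g_0$.

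{\bf Step 3: the cocycle.} Given $\omega$, put $\delta=g_0/\omega$ and choose an integer $n>L/\delta$. For each $j\in\Z$ reserve $N$ copies of $\xi$. Let $X^j$ be the word obtained by applying $\kappa$ to these copies at the times $r_0+j\delta,\dots,r_d+j\delta$. The words $X^j$ are independent copies of $X$.

Let $\calP$ be the set of prefixes of length $0,\dots,d$ of words in $\calW$, and let $\X=\ell^1(\calP^n)$. We regard a basis vector as $n$ registers, each holding a prefix. At time $r_k+j\delta$ we apply the following operator, which involves only the content $w$ of the register $j\bmod n$. Suppose that $w$ has length $k$ and that $wX^j_k$ is a prefix of a word in $\calW$, or the whole word. Then $w$ is replaced by $wX^j_k$ if $k<d$, and by the empty word if $k=d$. In all other cases the basis vector is sent to $0$.

Two words that use the same register are read during disjoint time intervals. So simultaneous operators involve different registers and commute. Let $\Psi(t,s)$ be the time-ordered product of the operators applied during $(s,t]$. It is a cocycle driven by $\calN_\xi^\infty$.

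The operator $\Psi(t,s)$ sends each basis vector to a basis vector or to $0$, so its norm is $1$ or $0$. The norm is $1$ exactly when, for every $j$, the letters of $X^j$ read during $(s,t]$ agree with some word of $\calW$. This condition is clearly necessary. If it holds, load each register with the prefix that fits the first word read into it; all later words start from the empty prefix. By independence,
$$
-\log\E\|\Psi(t,s)\|=\sum_{j\in\Z}\gamma(j\delta),\qquad\gamma(x)=g\big((s-x,t-x]\big).
$$

Let $t-s>L$. Then $\gamma$ increases from $0$ to $g_0$ and afterwards decreases to $0$, and
$$
\int_\R\gamma=(t-s-L)g_0+(L+\Delta)g_0=(t-s+\Delta)g_0.
$$
Each set $\{\gamma>c\}$, $0<c<g_0$, is an interval, so the number of points of $\delta\Z$ in it differs from $|\{\gamma>c\}|/\delta$ by at most $1$. Integrating over $c$ gives
$$
\Big|\sum_j\gamma(j\delta)-\omega(t-s+\Delta)\Big|\le g_0.
$$
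Hence $\Phi(t,s)=e^{\omega(t-s)}\Psi(t,s)$ has the required properties.
\end{proof}

\subsection{Exponential version}

We can now prove Datko's theorem in mean. The noise need not be stationary.

\begin{thm}\label{thm-datko}
Let $\Phi$ be a cocycle that is driven by a noise of memory at most $\tau<\infty$ and satisfies \eqref{growth}. Put $\sigma=q'\tau$. Then each of the following conditions is equivalent to exponential stability in mean:
\begin{enumerate}
\item \eqref{datko} holds for some $K>0$;
\item $\limsup_{\ell\to\infty}\sup_{s\ge0}m(s+\ell,s)<e^{-\sigma\omega}$;
\item $C_\varepsilon:=\sup_{s\ge0}|\{t\ge s:m(t,s)>\varepsilon\}|<\infty$ for every $\varepsilon>0$.
\end{enumerate}
Under (1) the rate can be taken to be
\begin{equation}\label{rate}
\nu=\frac{e^{-\sigma\omega}}{K+2\sigma}.
\end{equation}
\end{thm}

\begin{proof}
$\bullet$ Necessity. All three conditions follow at once from exponential decay.

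$\bullet$ Sufficiency. In each case we verify \eqref{key-hyp} and apply Lemma \ref{lem-key}.

Assume (1). The inequality $\log x\le x-1$, with $x=m/(Kye^{-y\ell})$, gives
$$
ye^{-y\ell}\log m(s+\ell,s)\le\frac{m(s+\ell,s)}K+ye^{-y\ell}\big(\log(Ky)-1-y\ell\big).
$$
So \eqref{key-hyp} holds with $B=1-\log(Ky)$. Choose $y=1/T$, where $T=(K+2\sigma)e^{\sigma\omega}$. Then $B\ge1+\sigma\omega+2\sigma/(K+2\sigma)$. Using $\tau\le\sigma\le T/2$, we see that the rate given by Lemma \ref{lem-key} is
$$
\frac{TB-\sigma\omega(T+\tau/2)}{T^2+\sigma(T+\tau/2)}\ge\frac{T+2\sigma e^{\sigma\omega}-\sigma^2\omega/2}{T(T+2\sigma)}\ge\frac1T.
$$

Assume (2). There are $\eta,\ell_0,C_0>0$ with $\log m(s+\ell,s)\le-\sigma\omega-\eta+C_0\calX_{[0,\ell_0]}(\ell)$. So \eqref{key-hyp} holds with $B=\sigma\omega+\eta-C_0\ell_0y$. Then $yB-\rho\omega=\eta y+O(y^2)$, which is positive for small $y$.

Assume (3). For $0<\varepsilon<1$,
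$$
\log m(s+\ell,s)\le\log\varepsilon+|\log\varepsilon|\,\calX_{\{m>\varepsilon\}}+(\log M+\omega\ell)\,\calX_{\{m>1\}}.
$$
For $y\le1$ this gives \eqref{key-hyp} with $B=|\log\varepsilon|(1-yC_\varepsilon)-C_1(\log M+\omega)$. Choosing first $\varepsilon$ and then $y$ small, we get $yB>\rho\omega$.
\end{proof}

\begin{rem}\label{rem-powers}
Lemmas \ref{lem-growth} and \ref{lem-key} and Theorem \ref{thm-datko} use only that $\|\Phi(I)\|$ is $\calB_I$-measurable and submultiplicative. They apply equally to $\|\Phi\|^p$ for $p>0$, and so to stability in $p$-th mean. For invertible cocycles they also apply to $\|\Phi^{-1}\|$. This gives a sufficient condition for instability in mean, since $\E\|\Phi x\|\ge\|x\|/\E\|\Phi^{-1}\|$.
\end{rem}

The main theorem states that the memory is exactly the constant that belongs in \eqref{rate}.

\begin{thm}\label{thm-char}
Let $\xi$ be a stationary process and let $0\le\tau<\infty$. Consider the cocycles driven by $\calN^\infty_\xi$ that satisfy $\|\Phi(t,s)\|\le Me^{\omega(t-s)}$ almost surely, for some $M\ge1$ and $\omega\ge0$. The following are equivalent.
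\begin{enumerate}
\item $\mem(\calN_\xi)\le\tau$.
\item Every such cocycle that satisfies \eqref{datko} with $K>0$ is exponentially stable in mean with rate $e^{-\tau\omega}/(K+2\tau)$.
\item There is $c>0$ such that every such cocycle on a finite-dimensional space that satisfies \eqref{datko} with $K>0$ is exponentially stable in mean with rate $ce^{-\tau\omega}/(K+1)$.
\item Every such cocycle with $\limsup_{\ell\to\infty}\sup_sm(s+\ell,s)<e^{-\tau\omega}$ is exponentially stable in mean.
\end{enumerate}
\end{thm}

\begin{proof}
$\bullet$ Sufficiency of (1). By Lemma \ref{lem-tensor}, $\mem(\calN^\infty_\xi)\le\tau$. Theorem \ref{thm-datko} with $q=\infty$ gives (2) and (4), and (2) gives (3) with $c=1/(1+2\tau)$.

$\bullet$ Necessity of (1). Suppose that $\mem(\calN_\xi)>\tau$, and let $\Phi$ be the cocycle of Lemma \ref{lem-counter}. For $t-s>L$ its mean lies between $e^{-\omega\Delta-g_0}$ and $e^{-\omega\Delta+g_0}$. Since $\Delta>\tau$, statement (4) fails when $\omega$ is large.

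For $\eta>0$ the cocycle $e^{-\eta(t-s)}\Phi(t,s)$ admits no rate greater than $\eta$. It satisfies \eqref{datko} with $K=Le^{\omega L}+\eta^{-1}e^{g_0-\omega\Delta}$. So (3) would give $ce^{-\tau\omega}\le\eta(K+1)$. Letting $\eta\to0$ we obtain $ce^{-\tau\omega}\le e^{g_0-\omega\Delta}$, which is false for large $\omega$.
\end{proof}

The necessity part concerns the quantitative statements (2)--(4), and it uses independent copies of the process. We do not claim that infinite memory always excludes a Datko theorem without a rate. Corollary \ref{cor-cm} and Theorem \ref{thm-fbm} exhibit two classes in which even the qualitative conclusion of Theorem \ref{thm-datko} fails, for a single copy of the noise, as soon as the memory is infinite.

\subsection{Polynomial version}

We consider Banach function spaces $\calQ$ over $[1,\infty)$ such that
\begin{equation}\label{Q-class}
\lim_{R\to\infty}\ \inf\Big\{|\calX_E|_{\calQ}:\int_E\frac{dt}t\ge R\Big\}=\infty.
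\end{equation}
The spaces $L^p(dt/t)$, $1\le p<\infty$, are examples. The class in \cite{Hai19} is larger, since there \eqref{Q-class} is required only for intervals $E$.

\begin{thm}\label{thm-poly}
Let $\Phi$ be a polynomially bounded cocycle, with constants $q,M,\omega$, driven by a noise with $\mem_{\log}(\calN)\le\tau<\infty$. The following are equivalent.
\begin{enumerate}
\item $\Phi$ is polynomially stable in mean.
\item There is $K>0$ such that $\displaystyle\int_1^\infty\E\|\Phi(ts,s)\|\,\frac{dt}t\le K$ for all $s\ge1$.
\item The functions $t\mapsto\E\|\Phi(ts,s)\|$, $s\ge1$, form a bounded subset of some Banach function space $\calQ$ that satisfies \eqref{Q-class}.
\end{enumerate}
Under (2) we have $m(t,s)\le N(t/s)^{-\nu}$ for $t\ge s\ge1$, where $\nu$ is given by \eqref{rate} with $\sigma=q'\tau$.
\end{thm}

\begin{proof}
Clearly (1) implies (2), and (2) implies (3) with $\calQ=L^1(dt/t)$. Under (3), the sets $E=\{t\ge1:m(ts,s)>\varepsilon\}$ have $|\calX_E|_\calQ$ bounded in $s$. By \eqref{Q-class}, $\int_Edt/t$ is bounded in $s$ as well. Both (1) and the rate now follow from Theorem \ref{thm-datko}, applied to the cocycle $\Phi(e^t,e^s)$.
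\end{proof}

If $(\xi_{e^t})$ is a stationary process, the same substitution in Theorem \ref{thm-char} shows that $\mem_{\log}(\calN_\xi)$ is the least $\tau$ for which this rate holds for all cocycles driven by $\calN^\infty_\xi$.

\section{Markov noise}

Let $\xi$ be a stationary Markov process with one-time law $\pi$, whose transition semigroup $T_t=e^{t\calL}$ is self-adjoint on $L^2(\pi)$. We take a measurable version of $\xi$. Let $\calE$ be the Dirichlet form, so that $\calE(g)=-\int g\calL g\,d\pi$ on the domain of $\calL$. Let $C_{LS}\in[0,\infty]$ be the least constant $C$ in the logarithmic Sobolev inequality
\begin{equation}\label{lsi}
\int g^2\log g^2\,d\pi\le C\,\calE(g),\qquad\int g^2\,d\pi=1.
\end{equation}
By Gross's theorem (\cite{Gross}, \cite[Section 6.1]{DS}), \eqref{lsi} implies that $T_t$ is a contraction from $L^p(\pi)$ to $L^r(\pi)$ whenever $p>1$ and $r-1=(p-1)e^{4t/C}$.

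\begin{thm}\label{thm-markov}
For such a process, $\mem(\calN_\xi)=C_{LS}$ and $\mem_{\log}(\calN_\xi)\le C_{LS}$.
\end{thm}

\begin{proof}
$\bullet$ Upper bounds. Let $C_{LS}<C<\infty$ and $h_Q(a,b)<\infty$. Let $Z_{s,t}$ be the density of $Q$ on $\calB_{s,t}$. The past and the future are independent given $\xi_t$, so $Z'=Z_{a,t}Z_{t,b}/Z_{t,t}$ is a probability density (with $0/0=0$). The inequality $\E_Q\log(Z_{a,b}/Z')\ge0$ reads
\begin{equation}\label{markov-cut}
h_Q(a,t)+h_Q(t,b)-h_Q(a,b)\le h_Q(t,t).
\end{equation}

Put $\delta=(b-a)/n$, $t_k=a+k\delta$ and $r=1+e^{2\delta/C}$. Then $T_\delta:L^{r'}\to L^r$ is a contraction. Multiplication by $F$ maps $L^r$ to $L^{r'}$ with norm at most $\|F\|_{L^{1/c}}$, where $c=1/r'-1/r=\tanh(\delta/C)$. Alternating these two bounds, we get
$$
\E\prod_{k=1}^{n-1}F_k(\xi_{t_k})=\int F_1T_\delta\big(F_2T_\delta(\cdots T_\delta F_{n-1})\big)\,d\pi\le\prod_{k=1}^{n-1}\|F_k\|_{L^{1/c}(\pi)}.
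$$
This is \eqref{holder} with all $c_i=c$. By \eqref{holder-entropy},
$$
\delta\sum_{k=1}^{n-1}h_Q(t_k,t_k)\le\frac{\delta}{\tanh(\delta/C)}\,h_Q(a,b).
$$
Combine this with \eqref{markov-cut} and let $n\to\infty$. Riemann sums of bounded monotone functions converge, so we obtain \eqref{cut} with $\tau=C$. If $a\ge1$, we may first multiply the left side of \eqref{markov-cut} by $1/t\le1$. This gives $\mem_{\log}(\calN_\xi)\le C$.

$\bullet$ Lower bound. Let $\tau=\mem(\calN_\xi)<\infty$. Take $g>0$ in the domain of $\calL$ with $\int g^2d\pi=1$ and with $g$, $1/g$, $\calL g$ bounded. Put $V=\calL g/g$ and
$$
Z_{s,t}=g(\xi_s)g(\xi_t)\exp\Big(-\int_s^tV(\xi_x)\,dx\Big).
$$
Since $e^{t(\calL-V)}g=g$, the Feynman--Kac formula and reversibility give $\E(Z_{0,L}\mid\calB_{s,t})=Z_{s,t}$ for $[s,t]\subseteq[0,L]$. Let $Q$ have density $Z_{0,L}$. Under $Q$ each $\xi_x$, $0\le x\le L$, has law $g^2\pi$. Hence
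$$
h_Q(s,t)=\int g^2\log g^2\,d\pi+(t-s)\calE(g).
$$
Now \eqref{cut} on $[0,L]$ becomes $(L-\tau)\int g^2\log g^2d\pi\le\tau L\,\calE(g)$. Letting $L\to\infty$ gives \eqref{lsi} with $C=\tau$ for this $g$.

For a general $g$ in the form domain, truncate $|g|$ to take values in $[1/k,k]$ and apply $n(n-\calL)^{-1}$. These operations do not increase $\calE$, and after normalization they produce a function of the above kind. Let $n\to\infty$ and then $k\to\infty$, and use Fatou's lemma.
\end{proof}

Together with Theorem \ref{thm-char}, this gives the following.

\begin{cor}
For a stationary reversible Markov process and $0\le\tau<\infty$, each of the statements (2)--(4) of Theorem \ref{thm-char} is equivalent to the logarithmic Sobolev inequality \eqref{lsi} with $C=\tau$.
\end{cor}

\section{Gaussian noise}

\subsection{Some initial properties}

Let $\mu\neq0$ be an even positive measure on $\R$ with $\int(1+\lambda^2)^{-k}d\mu<\infty$ for some $k$. The \emph{stationary Gaussian noise} with spectral measure $\mu$ is the centered Gaussian family $\xi(\phi)$, linear in the real test function $\phi\in C_c^\infty(\R)$, with
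$$
\E\,\xi(\phi)^2=\frac1{2\pi}\int|\hat\phi|^2\,d\mu.
$$
Finite measures correspond to ordinary stationary processes, and $\mu=d\lambda$ is white noise. For $-\infty\le s\le t\le\infty$, let $\calH_{s,t}$ be the closure in $L^2(\bP)$ of $\{\xi(\phi):\phi\in C_c^\infty(s,t)\}$, and let $P_{s,t}$ be the orthogonal projection onto it. These spaces generate a noise $\calN_\mu$. Through $\xi(\phi)\mapsto\hat\phi$ we identify the complexification of $\calH_{-\infty,\infty}$ with $L^2(\mu/2\pi)$, whose norm is written $\|\cdot\|$.

\begin{defn}
Suppose that $\mu=f\,d\lambda$ and $\int|\log f|(1+\lambda^2)^{-1}d\lambda<\infty$. Let $U$ be the Poisson integral of $\log f$ in the upper half-plane, and let $D$ be an outer function with $|D|^2=e^U$. The \emph{delay} of $\mu$ is
$$
\del(\mu)=\sup_{x\in\R,\ y>0}\big(-\partial_yU(x+iy)\big)=2\sup_{x\in\R,\ y>0}\partial_x\arg D(x+iy).
$$
For all other $\mu$ we put $\del(\mu)=\infty$.
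\end{defn}

Here $D$ is the transfer function of the minimum-phase filter, and $\partial_x\arg D$ is its group delay. We have $\del(\mu)\ge0$, because $U(iy)=o(y)$ as $y\to\infty$.

For $u=\hat\phi$, where $\phi\in C_c^\infty(\R)$ may be complex, put
\begin{equation}\label{T-def}
\calT(u)=\int_\R\big(\|P_{-\infty,t}u\|^2+\|P_{t,\infty}u\|^2-\|u\|^2\big)\,dt.
\end{equation}
The integrand is bounded, and it is non-negative outside any interval containing the support of $\phi$. So $\calT(u)\in(-\infty,\infty]$.

We need the Gaussian Brascamp--Lieb inequality in the form of \cite[Theorem 1(i)]{CDP}: if $P_i$ are the orthogonal projections onto closed subspaces of a Gaussian space and $\sum c_iP_i\le\mathrm{Id}$, then \eqref{holder} holds for the $\sigma$-algebras generated by these subspaces. It is proved there for finite-dimensional subspaces, and the general case follows by martingale convergence.

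\begin{lem}\label{lem-gauss}
For $0\le\tau<\infty$ the following are equivalent.
\begin{enumerate}
\item $\mem(\calN_\mu)\le\tau$.
\item For every $u\in L^2(\mu)$, the function $h(s,t)=\|P_{s,t}u\|^2$ satisfies \eqref{cut} for all real $a<b$.
\item $\calT(\hat\phi)\le\tau\|\hat\phi\|^2$ for all $\phi\in C_c^\infty(\R)$.
\end{enumerate}
\end{lem}

\begin{proof}
For real $u\in\calH_{-\infty,\infty}$, the measure $Q$ with density $\exp(u-\|u\|^2/2)$ has $h_Q(s,t)=\frac12\|P_{s,t}u\|^2$. So (1) implies (2), by stationarity and by separating real and imaginary parts.

Assume (2). With $\delta=(b-a)/n$ and $t_k=a+k\delta$, the monotonicity of the projections gives
$$
\delta\sum_{k=1}^{n-1}(P_{a,t_k}+P_{t_k,b})\le\int_a^b(P_{a,t}+P_{t,b})\,dt\le(b-a+\tau)\,\mathrm{Id}.
$$
By the Brascamp--Lieb inequality and \eqref{holder-entropy},
$$
\delta\sum_{k=1}^{n-1}\big(h_Q(a,t_k)+h_Q(t_k,b)\big)\le(b-a+\tau)h_Q(a,b).
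$$
Letting $n\to\infty$ gives (1).

It is enough to test (2) on $u=\hat\phi$ with $\phi\in C_c^\infty(a,b)$, since these are dense in the range of $P_{a,b}$. For such $u$ it reads
$$
\int_a^b\big(\|P_{a,t}u\|^2+\|P_{t,b}u\|^2-\|u\|^2\big)\,dt\le\tau\|u\|^2.
$$
When $(a,b)$ is enlarged, the integrand increases, and it is non-negative on the added part. So the left side increases to $\calT(u)$ as $(a,b)\uparrow\R$. Thus (2) and (3) are equivalent.
\end{proof}

\begin{lem}\label{lem-delay}
Let $\mu=f\,d\lambda$ with $\int|\log f|(1+\lambda^2)^{-1}d\lambda<\infty$. Let $u=\hat\phi$ with $\phi\in C_c^\infty(a,b)$, and define $v,w\in L^2(\R)$ by $\hat v=uD$ and $\hat w=u\overline D$. Then $v$ is supported in $[a,\infty)$, $w$ is supported in $(-\infty,b]$, and
\begin{equation}\label{T-formula}
\calT(u)=\int t|v(t)|^2\,dt-\int t|w(t)|^2\,dt.
\end{equation}
\end{lem}

\begin{proof}
Both $u\mapsto v$ and $u\mapsto w$ are unitary maps from $L^2(\mu/2\pi)$ onto $L^2(\R)$. The outer function $(z+i)^{-k}D(z)$ has square integrable boundary values. So it lies in the Hardy space $\mathbb H^2$ of the upper half-plane, which is the Fourier image of $L^2(0,\infty)$. Hence $\hat\chi D\in\mathbb H^2$ for all $\chi\in C_c^\infty(0,\infty)$.

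The closure of the set of these functions is invariant under multiplication by $e^{is\lambda}$, $s\ge0$. By the Beurling--Lax theorem it equals $\Theta\mathbb H^2$ for an inner function $\Theta$. As $D$ is outer, $\Theta$ divides every $\hat\chi$, and so it is constant. By translation, $u\mapsto v$ carries the range of $P_{t,\infty}$ onto $L^2(t,\infty)$. By complex conjugation, $u\mapsto w$ carries the range of $P_{-\infty,t}$ onto $L^2(-\infty,t)$.

This proves the statement about supports, and shows that the integrand of \eqref{T-def} is $\int_t^\infty|v|^2-\int_t^\infty|w|^2$. Since $\int|v|^2=\int|w|^2$, integration in $t$ gives \eqref{T-formula}.
\end{proof}

Let $W^{1/2}$ be the Sobolev space of all $\hat v$ with $\int(1+|t|)|v|^2dt<\infty$. The form $\hat v\mapsto\int t|v|^2dt$ is continuous on it. An equivalent squared norm is
$$
\int|g|^2+\iint\frac{|g(x)-g(x')|^2}{|x-x'|^2}\,dx\,dx'.
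$$
Dominated convergence in these integrals gives two standard facts.
\begin{enumerate}
\item[(S1)] If $g_n\to g$ in $W^{1/2}$, $\sup_n\|g_n\|_{L^\infty}<\infty$ and $b\in W^{1/2}\cap L^\infty$, then $g_nb\to gb$ in $W^{1/2}$.
\item[(S2)] Composition with a Lipschitz map that fixes $0$ is continuous on $W^{1/2}$.
\end{enumerate}

\subsection{Memory and group delay}

\begin{thm}\label{thm-gauss}
For every stationary Gaussian noise, $\mem(\calN_\mu)=\del(\mu)$.
\end{thm}

\begin{proof}
$\bullet$ Upper bound. Let $\tau=\del(\mu)<\infty$. Then $e^{U(\lambda+iy)}\ge e^{-\tau y}f(\lambda)$ for almost every $\lambda$. With the notation of Lemma \ref{lem-delay}, Plancherel's theorem on the lines $\operatorname{Im}z=\pm y$ gives
\begin{align*}
\int e^{-2yt}|v|^2dt+\int e^{2yt}|w|^2dt
&=\frac1{2\pi}\int\big(|u(\lambda+iy)|^2+|u(\lambda-iy)|^2\big)e^{U(\lambda+iy)}d\lambda\\
&\ge e^{-\tau y}\big(2\|u\|^2+O(y^2)\big).
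\end{align*}
Here we used that $y\mapsto\int|u(\lambda+iy)|^2d\mu$ is smooth on $\R$. Therefore
$$
\int\frac{1-e^{-2yt}}{2y}|v|^2dt+\int\frac{1-e^{2yt}}{2y}|w|^2dt\le\frac{1-e^{-\tau y}}y\|u\|^2+O(y).
$$
As $y\downarrow0$ the two weights on the left increase to $t$ and $-t$. By monotone convergence and \eqref{T-formula}, $\calT(u)\le\tau\|u\|^2$. Lemma \ref{lem-gauss} gives $\mem(\calN_\mu)\le\tau$.

$\bullet$ Lower bound. Let $\tau=\mem(\calN_\mu)<\infty$.

{\bf Step 1: $\mu$ has a locally bounded density.} Apply Lemma \ref{lem-windows} to $h(s,t)=\|P_{s,t}u\|^2$ and let $J\uparrow\R$. We get
$$
\int_\R\|P_{s,s+1}u\|^2ds\le\tfrac12(2+\tau)^2\|u\|^2,\qquad u\in L^2(\mu).
$$
Let $\chi\in C_c^\infty(0,1)$. The function $e^{is\lambda}\hat\chi$ lies in the range of $P_{s,s+1}$, so
$$
\int_\R\Big|\int e^{-is\lambda}u\overline{\hat\chi}\,d\mu\Big|^2ds\le C_\chi\|u\|^2.
$$
Thus the finite measure $u\overline{\hat\chi}\mu$ has a square integrable Fourier transform, and is absolutely continuous. We can choose $\chi$ so that $\hat\chi$ has no zero on a given compact interval. Hence $\mu=f\,d\lambda$. By Plancherel's theorem, $\int|u\hat\chi|^2f^2\le C'_\chi\int|u|^2f$ for all $u\in L^2(\mu)$. So $|\hat\chi|^2f\in L^\infty(\R)$ for every $\chi\in C_c^\infty(0,1)$.

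{\bf Step 2: the case $f\ge\varepsilon>0$.} Since $\mu$ is tempered, $\log f$ is square integrable against $(1+\lambda^2)^{-1}d\lambda$. So $\arg D$ is the Poisson integral of its boundary function $\theta$, a conjugate function of $\frac12\log f$. We claim that
\begin{equation}\label{phase}
-2\int\theta\,(\psi^2)'\,d\lambda\le\tau\int\psi^2\,d\lambda\quad\text{for all real }\psi\in C_c^\infty(\R).
\end{equation}

Choose $\chi\in C_c^\infty(0,1)$ and $c>0$ such that $|\hat\chi D|\ge c$ almost everywhere near the support of $\psi$. By Step 1, $\hat\chi D$ and $\hat\chi\overline D$ are bounded. They belong to $W^{1/2}$, by Lemma \ref{lem-delay} and the finiteness of $\calT(\hat\chi)$. By (S1), and by (S2) for the map $z\mapsto\bar z/\max(|z|,c)^2$, the function $\alpha=\psi/(\hat\chi D)$ belongs to $W^{1/2}\cap L^\infty$.

Let $\alpha_n$ be the convolutions of $\alpha$ with the kernels $n\beta(n\,\cdot)$, where $\int\beta=1$ and $\beta$ is the Fourier transform of a test function. The $\alpha_n$ are uniformly bounded and tend to $\alpha$ in $W^{1/2}$. Each $u_n=\alpha_n\hat\chi$ is the Fourier transform of a test function, so $\calT(u_n)\le\tau\|u_n\|^2$. By (S1), $u_nD\to\psi$ and $u_n\overline D\to\psi e^{-2i\theta}$ in $W^{1/2}$. Passing to the limit in \eqref{T-formula}, we obtain
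\begin{equation}\label{limit-form}
\int t\big(|v|^2-|w|^2\big)dt\le\frac\tau{2\pi}\int\psi^2d\lambda,\qquad\text{where }\hat v=\psi,\ \ \hat w=\psi e^{-2i\theta}.
\end{equation}

If $\theta$ is smooth, the identity $\int t|w|^2dt=\frac1{2\pi}\int\operatorname{Im}(\hat w'\,\overline{\hat w})\,d\lambda$ shows that the left side of \eqref{limit-form} equals $-\frac1\pi\int\theta(\psi^2)'d\lambda$. By (S1) and (S2), this formula extends to every real $\theta$ that agrees on the support of $\psi$ with an element of $W^{1/2}$. Our $\theta$ is of this kind. Indeed, $\log|D|=\log|\hat\chi D|-\log|\hat\chi|$ is locally in $W^{1/2}$ near that support, by (S2). So $\log|D|$ is the sum of an element of $W^{1/2}$ and a function vanishing near the support. Up to a constant, the conjugate of the first lies in $W^{1/2}$, and the conjugate of the second is smooth near the support. This proves \eqref{phase}.

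Taking for $\psi^2$ the translates of a mollifier, we deduce that $2\theta(\lambda+s)-2\theta(\lambda)\le\tau s$ almost everywhere, for each $s>0$. The Poisson integral preserves this inequality. So $2\partial_x\arg D\le\tau$, that is, $\del(\mu)\le\tau$.

{\bf Step 3: the general case.} White noise has memory zero by the upper bound. Add to $\xi$ an independent white noise multiplied by $\sqrt\varepsilon$. By Lemma \ref{lem-tensor}, the noise with spectral density $f+\varepsilon$ has memory at most $\tau$. Let $U_\varepsilon$ be the Poisson integral of $\log(f+\varepsilon)$. By Step 2, $U_\varepsilon(x+iy)+\tau y$ is non-decreasing in $y$. In particular $U_\varepsilon(\lambda+i)\ge\log f(\lambda)-\tau$ for almost every $\lambda$.

Let $\varepsilon\downarrow0$ along a sequence. Since $f>0$ on a set of positive measure, monotone convergence gives $\int(\log f)(1+\lambda^2)^{-1}d\lambda>-\infty$ and $U_\varepsilon\downarrow U$. So $U+\tau y$ is non-decreasing in $y$, and $\del(\mu)\le\tau$.
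\end{proof}

For the Ornstein--Uhlenbeck process with covariance $e^{-\gamma|t|}$ we have $D(z)=\sqrt{2\gamma}/(\gamma-iz)$ and $\del(\mu)=2/\gamma$. This is its logarithmic Sobolev constant, in agreement with Theorem \ref{thm-markov}. For mixtures of such covariances we obtain an exact threshold.

\begin{cor}\label{cor-cm}
Let $\xi$ be a centered stationary Gaussian process whose covariance $r\not\equiv0$ is completely monotone and integrable on $(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item $\int_0^\infty t\,r(t)\,dt<\infty$.
\item $\mem(\calN_\xi)<\infty$.
\item Every exponentially bounded cocycle driven by $\calN_\xi$ with $\sup_sm(s+\ell,s)\to0$ as $\ell\to\infty$ is exponentially stable in mean.
\end{enumerate}
\end{cor}

\begin{proof}
The spectral density is $f(\lambda)=S(\lambda^2)$ for a Stieltjes function $S$ with $S(0)<\infty$. Then $1/S$ is a Bernstein function \cite[Theorem 7.3]{SSV}, and so is $\log(S(0)/S)$, by composition. Hence $\Psi(\lambda)=\log(f(0)/f(\lambda))$ is the exponent of a subordinate Brownian motion. It grows at most logarithmically, so $\Psi(\lambda)=\int_0^\infty(1-\cos\lambda t)\,n(dt)$ for a positive measure $n$. It follows that
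$$
-\partial_yU(x+iy)=\int_0^\infty te^{-yt}\cos(xt)\,n(dt),\qquad\del(\mu)=\int_0^\infty t\,n(dt)=\frac1\pi\int_\R\frac{\Psi(\lambda)}{\lambda^2}\,d\lambda.
$$
The last integral converges if and only if $\int_\R(f(0)-f)\lambda^{-2}d\lambda=2\pi\int_0^\infty t\,r(t)\,dt$ does. So (1) and (2) are equivalent, and they imply (3) by Theorem \ref{thm-datko}.

Now put $c=\int_0^\infty r$ and $\Phi(t,s)=\exp\int_s^t(\xi_x-c)\,dx$. Then $\|\Phi(t,s)\|_q\le e^{(q-1)c(t-s)}$ for $q<\infty$, and
$$
\log m(s+\ell,s)=-\int_0^\infty\min(t,\ell)\,r(t)\,dt=o(\ell).
$$
If (1) fails, this tends to $-\infty$, and (3) fails.
\end{proof}

The last formula with $r(t)=2(1+|t|)^{-2}$ is \eqref{first-example}.

\subsection{Fractional Brownian motion}

Let $\calN_H$ be the noise generated by the increments of one or more, and at most countably many, independent fractional Brownian motions with Hurst index $H\in(0,1)$. Let $\psi_0=\Gamma'/\Gamma$.

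\begin{lem}\label{lem-fbm}
If $H\le\frac12$, then $\mem(\calN_H)=\mem_{\log}(\calN_H)=0$. If $H>\frac12$, then
$$
\mem(\calN_H)=\infty,\qquad\mem_{\log}(\calN_H)=2\psi_0(\tfrac12)-2\psi_0(1-H).
$$
\end{lem}

\begin{proof}
By Lemma \ref{lem-tensor} it suffices to treat one motion $B$. The noise $\phi\mapsto\int\phi\,dB$ has spectral density $c|\lambda|^{1-2H}$, so $-\partial_yU=(2H-1)y/(x^2+y^2)$. This gives $\mem(\calN_H)$.

In logarithmic time the noise is generated by the variables $\int g\,dB$ with $g(t)=t^{-H}\phi(\log t)$, $\phi\in C_c^\infty(\R)$. Its spectral density is known \cite{NP} and is found as follows. Fourier inversion for $\phi$ and Euler's integral give, for $p>0$,
$$
\hat g(\pm p)=\frac{p^{H-1}}{2\pi}\int\hat\phi(\lambda)\,\Gamma(1-H-i\lambda)\,e^{\pm i\pi(1-H-i\lambda)/2}\,p^{i\lambda}\,d\lambda.
$$
By Plancherel's theorem in the variable $\log p$, the variance of $\int g\,dB$ is a constant times $\int|\hat\phi|^2|\Gamma(1-H-i\lambda)|^2\cosh(\pi\lambda)\,d\lambda$. So this noise is stationary, and its spectral density is a constant times $|D|^2$, where
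$$
D(z)=\frac{\Gamma(1-H-iz)}{\Gamma(\frac12-iz)}.
$$
This function is outer, since $|D(z)|$ is comparable to $|z+i|^{1/2-H}$ on the closed upper half-plane. Gauss's integral for $\psi_0$ gives
$$
-\partial_yU(x+iy)=2\int_0^\infty e^{-yt}\cos(xt)\,k(t)\,dt,\qquad k(t)=\frac{e^{(H-1/2)t}-1}{2\sinh(t/2)}.
$$
If $H\ge\frac12$, then $k\ge0$, and the supremum is $2\int_0^\infty k=2\psi_0(\frac12)-2\psi_0(1-H)$. If $H<\frac12$, then
$$
-k(|t|)=\frac t{2\sinh(t/2)}\int_0^{1/2-H}e^{-s|t|}\,ds
$$
is a product of positive definite functions. Hence $-\partial_yU\le0$. Theorem \ref{thm-gauss} completes the proof.
\end{proof}

\begin{thm}\label{thm-fbm}
Let $0<H<1$.
\begin{enumerate}
\item A polynomially bounded cocycle driven by $\calN_H$ is polynomially stable in mean if and only if $\sup_{s\ge1}\int_1^\infty m(ts,s)\,dt/t\le K$ for some $K>0$. For $H\le\frac12$ the exponent can be taken to be $1/K$.
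\item If $H\le\frac12$, every exponentially bounded cocycle driven by $\calN_H$ that satisfies \eqref{datko} with $K>0$ is exponentially stable in mean with rate $1/K$.
\item If $H>\frac12$, there is a scalar cocycle driven by a single fractional Brownian motion that satisfies \eqref{datko}, satisfies \eqref{growth} for every $q<\infty$, and is not exponentially stable in mean.
\end{enumerate}
\end{thm}

\begin{proof}
Parts (1) and (2) follow from Lemma \ref{lem-fbm} and Theorems \ref{thm-poly} and \ref{thm-datko}.

For (3) put $Y(s,t)=\int_s^tx^{1/2-H}dB_x$. By self-similarity, $\Var Y(0,t)=ct$ with $0<c<\infty$. So $\Var Y(s,t)=c(t-s)-2R(s,t)$, where
$$
R(s,t)=\E\,Y(0,s)Y(s,t)=H(2H-1)\int_0^s\!\!\int_s^t(xx')^{1/2-H}(x'-x)^{2H-2}\,dx'\,dx.
$$
For $t\ge s\ge1$ let $\Phi(t,s)=\exp(Y(s,t)-c(t-s)/2)$. For smaller times, replace $t$ and $s$ by $\max(t,1)$ and $\max(s,1)$. Then $\|\Phi(t,s)\|_q\le e^{(q-1)c(t-s)/2}$, and $m(t,s)=e^{-R(s,t)}$ for $s\ge1$. Since $(x'-x)^{2H-2}\ge(x')^{2H-2}$, we have for $s\ge1$
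$$
R(s,t)\ge c_1\int_s^t\Big(\frac s{x'}\Big)^{3/2-H}dx'\ge c_1\int_0^{t-s}(1+x)^{H-3/2}dx=c_2\big((1+t-s)^{H-1/2}-1\big),
$$
with $c_1,c_2>0$. Hence \eqref{datko} holds. On the other hand $R(1,t)\le c\sqrt t$ by the Cauchy--Schwarz inequality, so the decay is not exponential.
\end{proof}

For linear equations with the following coefficients, no growth hypothesis is needed. The equations are understood as geometric rough differential equations, which means in the sense of Young for $H>\frac12$ and of Stratonovich for $H=\frac12$.

\begin{cor}
Let $A_0,\dots,A_d$ be square matrices of the same size, let $B^1,\dots,B^d$ be independent fractional Brownian motions with index $H$, and let $p>0$.
\begin{enumerate}
\item Let $\frac14<H\le\frac12$ and
$$
dX=A_0X\,dt+\sum_{i=1}^dA_iX\,dB^i,\qquad X_0=x.
$$
If $\int_0^\infty\E\|X_t\|^pdt<\infty$ for every $x$, then $\E\|X_t\|^p\le Ne^{-\nu t}\|x\|^p$ for some $N,\nu>0$.
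\item Let $\frac14<H<1$ and
$$
dX=t^{-1}A_0X\,dt+t^{-H}\sum_{i=1}^dA_iX\,dB^i,\qquad X_1=x.
$$
If $\int_1^\infty\E\|X_t\|^p\,dt/t<\infty$ for every $x$, then $\E\|X_t\|^p\le Nt^{-\nu}\|x\|^p$ for some $N,\nu>0$ and all $t\ge1$.
\end{enumerate}
\end{cor}

\begin{proof}
In both cases the solution matrices form a cocycle driven by $\calN_H$. For $H>\frac14$ all their moments are bounded on compact time intervals; see \cite{CLL} and \cite[Corollaries 2 and 4, Lemma 7]{FR}, with time adjoined to the driving path. The law of $\Phi(t,s)$ depends only on $t-s$ in case (1), and only on $t/s$ in case (2). By Lemmas \ref{lem-growth} and \ref{lem-fbm}, $\|\Phi\|^p$ is exponentially bounded in case (1) and polynomially bounded in case (2). Summing the hypothesis over a basis gives the corresponding Datko condition for $\|\Phi\|^p$. Now apply Theorem \ref{thm-fbm} and Remark \ref{rem-powers}.
\end{proof}

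\end{document}
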